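# The geometry of differences of approximate and minimum norm solutions of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal C(A,b)$ be the **convex hull of the basic solutions** of a real system $Ax=b$ of arbitrary rank. Miao and Ben-Israel showed that it contains the minimum norm approximate solutions $x(b)$ whenever the residual and the solution are measured by strictly isotone functions. We study the stronger inclusion

$$x(b)-x(\tilde b)\in\mathcal C(A,b-\tilde b)\qquad\text{for all } b,\tilde b .$$

A **loss** is a convex strictly isotone function. It is **additive** if it is a strictly increasing transform of a sum of convex functions of single coordinates. Main results:

(a) The inclusion holds for all additive losses and all $\ell_p$-norms, $1\le p\le\infty$, under every positive diagonal scaling, provided ties are broken suitably.

(b) Conversely, fix one matrix whose range and null space are irreducible, in a combinatorial sense defined below. If two losses admit the inclusion under every scaling, then both are additive. If they are norms, they are weighted $\ell_p$-norms.

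(c) For every matrix, we determine all strictly isotone norms that admit the inclusion under every scaling.

(d) The set of scaled solutions is the same for all losses differentiable off the origin, and its closure is the same for all losses.

**Key words:** Linear equations. Basic solutions. Minimum norm solutions. Additive separability. Characterization of $\ell_p$-norms.

## 0 Notation

**0.1** Let $A\in\mathbb R^{m\times n}$ have rank $r>0$, range $R(A)$ and null space $\ker A$. Let $I$ index $r$ independent rows and $J$ index $r$ independent columns, so that $A_{IJ}$ is nonsingular. The $n\times m$ matrix $G_{IJ}$ has $A_{IJ}^{-1}$ in position $(J,I)$ and zeros elsewhere. The vectors $G_{IJ}b$ are the **basic solutions**, and $\mathcal C(A,b)$ is their convex hull.

**0.2** The operations $|u|$, $\operatorname{sgn}u$, $u\circ v$ (product) and $u/v$ act on each coordinate, as do inequalities. A subvector $u_S$ is padded with zeros when necessary. The positive diagonal $m\times m$ matrices form the set $\mathcal D_m$.

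**0.3** A continuous $f:\mathbb R^m_+\to\mathbb R$ is **strictly isotone** if it is strictly increasing in each coordinate. We extend it to $\mathbb R^m$ by $f(u):=f(|u|)$.

A **loss** is a convex strictly isotone function. Its extension is convex and grows at least linearly. Every subgradient $\gamma\in\partial f(u)$ satisfies

$$\gamma_iu_i>0\quad\text{whenever }u_i\ne0, \tag{0.1}$$

because $f(u)>f(u-u_ie_i)\ge f(u)-\gamma_iu_i$.

A loss is **additive** if $f(u)=\Phi\big(\sum_i\varphi_i(|u_i|)\big)$, where $\Phi$ is strictly increasing and the $\varphi_i$ are continuous, convex and strictly increasing on $[0,\infty)$. A **strictly isotone norm** is a loss that is a norm.

**0.4** A vector $v$ **conforms** to $d$ if $v_id_i>0$ whenever $v_i\neq0$. Given a subspace $V\subset\mathbb R^m$, we call $d$

- **$V$-minimal** if no nonzero $v\in V$ conforms to $d$;
- **$V$-basic** if no nonzero $v\in V$ has $\operatorname{supp}v\subset\operatorname{supp}d$.

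A coset $c+V$ has finitely many $V$-basic points. Their convex hull is $\mathcal C(V,c)$.

**0.5** We use some matroid terminology [15]. The **circuits** of $V$ are the minimal supports of nonzero vectors of $V^\perp$. The support of every vector of $V^\perp$ is a union of circuits. An index $i$ is **free** if it lies in no circuit, that is, if $e_i\in V$. The other indices are partitioned in two ways.

- Indices $i,j$ are in the same **component** if some circuit contains both. The space $V$ is the direct sum of its parts supported on the components and on the free indices.
- Indices $i,j$ are in the same **class** if the functionals $y\mapsto y_i$ and $y\mapsto y_j$ are proportional on $V^\perp$.

Circuits are unions of classes. For distinct classes $S,T$, some circuit contains $S$ and misses $T$. Hence a component consists of one class or of at least three.

**0.6** The subspace $V$ is **irreducible** if $m\ge2$, the whole index set is one component, and all classes are singletons.

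For $R(A)$ this says that the rows cannot be split into two nonempty sets whose ranks add up to $r$, and that deleting any two rows leaves the rank unchanged. For $\ker A$ it says that the columns cannot be so split, and that any two columns are independent. Both spaces are irreducible if, for example, $2\le r\le\min(m-2,n-1)$ and all $r\times r$ minors of $A$ are nonzero.

## 1 Introduction

Let $f_1$ measure residuals and $f_2$ measure solutions, and let $M\in\mathcal D_m$, $N\in\mathcal D_n$. We call $x$ a **scaled $(f_1,f_2)$-solution** of $Ax=b$ if

$$x\in\arg\min_z f_1(M(b-Az))\quad\text{and}\quad x\in\arg\min_z\{f_2(Nz):Az=Ax\}. \tag{1.1}$$

Every solution of

$$\min\{f_2(Nx):x\in\arg\min_z f_1(M(b-Az))\} \tag{1.2}$$

satisfies (1.1). The two problems coincide when the optimal residual is unique, as it is for the $\ell_p$-norms with $1<p<\infty$.

For full column-rank, Berg [3] placed the least squares solution in $\mathcal C(A,b)$, and Ben-Tal and Teboulle [1] treated isotone functions. The set of scaled least squares solutions was described by Gilstein and Leamer [7] and by Hanke and Neumann [10]. Our starting point is the work of Miao and Ben-Israel.

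**Lemma 1.1** ([14, Theorems 4.1, 2.1, 3.1]) If $f_1,f_2$ are strictly isotone, all solutions of (1.2) belong to $\mathcal C(A,b)$. If $A$ has full column-rank or full row-rank, the set of scaled $\ell_p$-solutions does not depend on $p\in(1,\infty)$. □

A **solution map** assigns to each $b$ a solution $x(b)$ of (1.1). The pair $(f_1,f_2)$ has the **difference property** for $A$ if, for all $M$ and $N$, some solution map satisfies

$$x(b)-x(\tilde b)\in\mathcal C(A,b-\tilde b)\qquad\text{for all }b,\tilde b. \tag{1.3}$$

Since $x(0)=0$, the inclusion in Lemma 1.1 is the case $\tilde b=0$. For least squares the two inclusions are equivalent, because the solution map is linear. In general (1.3) is stronger, as Example 2.1 shows.

The closest earlier results on two right-hand sides are Lipschitz estimates. Holmes and Kripke [12] proved that best $\ell_p$-approximation from a subspace is Lipschitz for $1<p<\infty$. Berens, Finzel, Li and Xu [2] made the estimate uniform in $p$, and Finzel and Li [6] extended it to polyhedra. For a recent use of basic solutions with linear fitting rules, see [11].

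We strengthen both parts of Lemma 1.1.

- Section 2 treats full column-rank. The scaled solution set is shown to be the same for all losses differentiable off the origin, and (1.3) is proved for additive losses. Most of the section concerns the converse. A single irreducible range forces a loss to be additive (Theorem 2.3), and for an arbitrary range the admissible strictly isotone norms are classified (Theorem 2.4).
- Section 3 transfers the results on differences to minimum norm solutions.
- Section 4 treats arbitrary rank and contains the main result, Theorem 4.2. For $\ell_p$-norms with $1<p<\infty$, it also gives the least Lipschitz constant valid for all scalings.

The proof of (1.3) for additive losses is a short sign argument, of a kind familiar from the sensitivity analysis of convex network flows [9]. The converse and the classification appear to be new. They assume neither smoothness nor uniqueness of solutions, but they do assume strict isotonicity, so they do not cover norms such as $\ell_\infty$. Their proofs use the separability theorems of Gorman [8] and Debreu [5]. The final passage from separability to $\ell_p$ is classical; compare Bohnenblust [4].

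## 2 A has full column-rank

In this case $x\mapsto b-Ax$ maps $\mathbb R^n$ bijectively onto $b+R(A)$, and it takes the basic solutions to the $R(A)$-basic points. We therefore work with an arbitrary subspace $V\subset\mathbb R^m$ and the problem

$$\min\{f(Mu):u\in c+V\},\qquad M\in\mathcal D_m. \tag{2.1}$$

A **selection** assigns to each $c$ a solution $\rho(c)$ of (2.1). We call $f$ **$V$-stable** if, for every $M\in\mathcal D_m$, some selection satisfies

$$\rho(c)-\rho(\tilde c)\in\mathcal C(V,c-\tilde c)\qquad\text{for all }c,\tilde c. \tag{2.2}$$

Since $f(Mu)=f(|M|u)$, the same then holds for every nonsingular diagonal $M$.

The first lemma collects standard facts; compare [1, 7, 14].

**Lemma 2.1**

(i) If $f$ is strictly isotone, every solution of (2.1) is $V$-minimal.

(ii) A vector $d$ is $V$-minimal if and only if some $y\in V^\perp$ has $y_id_i>0$ for all $i\in\operatorname{supp}d$.

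(iii) The $V$-minimal vectors form a closed set, and each such $d$ lies in $\mathcal C(V,d)$.

*Proof.* (i) If a nonzero $v\in V$ conforms to $d$, then $f(M(d-\varepsilon v))<f(Md)$ for small $\varepsilon>0$.

(ii) A nonzero $d$ is $V$-minimal exactly when $V$ misses the simplex with vertices $(\operatorname{sgn}d_i)e_i$, $i\in\operatorname{supp}d$. Now apply strict separation.

(iii) A vector that conforms to $d$ conforms to all vectors near $d$, which gives closedness. If $d$ is $V$-minimal, the points of $d+V$ that conform to $d$ form a polyhedron $P$ with trivial recession cone. A point $w\in P$ that is not basic is the midpoint of two distinct points $w\pm\varepsilon v\in P$. Thus $P$ is a polytope that contains $d$ and has basic vertices. □

Let $\mathcal X^f(V)$ be the set of all solutions of (2.1), as $c$ and $M$ vary, and put

$$\mathcal S(V):=\{u:\operatorname{sgn}u=\operatorname{sgn}y\text{ for some }y\in V^\perp\}.$$

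**Theorem 2.1** Every loss $f$ satisfies $\mathcal S(V)\subset\mathcal X^f(V)$, with equality if $f$ is differentiable on $\mathbb R^m\setminus\{0\}$. The closure of $\mathcal S(V)\cap(c+V)$ is the set of $V$-minimal points of $c+V$.

*Proof.* For the inclusion we adapt the usual variational proof of Lozanovskii's factorization theorem [13]. Let $u\ne0$ have support $S$, and let $y\in V^\perp$ have the same signs as $u$. Since $f$ grows at least linearly, the function

$$\sum_{i\in S}u_iy_i\log w_i-f(w)$$

has a maximizer $w$ among the nonnegative vectors with support $S$. Then $(u_iy_i/w_i)_{i\in S}$ is a subgradient at $w$ of the restriction of $f$ to $\mathbb R^S$.

Let $M$ have diagonal entries $w_i/|u_i|$ on $S$ and $1$ elsewhere. For $z\in u+V$,

$$f(Mz)\ge f(|Mz|_S)\ge f(Mu)+\sum_{i\in S}|y_i|(|z_i|-|u_i|)\ge f(Mu)+y^T(z-u)=f(Mu).$$

Thus $u\in\mathcal X^f(V)$.

Conversely, suppose $u\neq0$ solves (2.1) and $f$ is differentiable at $Mu$. Then $M\nabla f(Mu)\in V^\perp$. This vector has the signs of $u$, by (0.1) and the evenness of $f$ in each coordinate.

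For the last assertion we use a penalty argument, as in [14, Theorem 2.3]. Let $d$ be $V$-minimal with support $S$, and take $y$ from Lemma 2.1(ii). Then $d$ is the unique minimizer of $\sum_{i\in S}(y_i/d_i)z_i^2$ among the $z\in d+V$ supported in $S$. Hence the minimizers on $d+V$ of

$$\sum_{i\in S}(y_i/d_i)z_i^2+\tau\sum_{i\notin S}z_i^2$$

tend to $d$ as $\tau\to\infty$. They belong to $\mathcal X^{\ell_2}(V)=\mathcal S(V)$. The reverse inclusion follows from Lemma 2.1. □

**Theorem 2.2** Let $f$ be an additive loss, $M\in\mathcal D_m$ and $a\in\mathbb R^m$. Let $\rho(c)$ be the solution of (2.1) nearest to $a$ in the Euclidean norm. Then $\rho(c)-\rho(\tilde c)$ is $V$-minimal for all $c,\tilde c$. In particular, $f$ is $V$-stable.

*Proof.* For $\varepsilon>0$ put $\psi_i(t):=\varphi_i(|M_{ii}t|)+\varepsilon(t-a_i)^2$. Let $\rho_\varepsilon(c)$ minimize $\sum_i\psi_i(u_i)$ on $c+V$. By optimality there are $y,\tilde y\in V^\perp$ with

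$$y_i\in\partial\psi_i(\rho_\varepsilon(c)_i),\qquad \tilde y_i\in\partial\psi_i(\rho_\varepsilon(\tilde c)_i).$$

Put $d:=\rho_\varepsilon(c)-\rho_\varepsilon(\tilde c)$. Each $\psi_i$ is strictly convex, so $(y_i-\tilde y_i)d_i>0$ whenever $d_i\ne0$. By Lemma 2.1(ii), $d$ is $V$-minimal.

Comparison of the objective values at $\rho_\varepsilon(c)$ and $\rho(c)$ gives $\|\rho_\varepsilon(c)-a\|_2\le\|\rho(c)-a\|_2$. It also shows that every limit point of $\rho_\varepsilon(c)$, as $\varepsilon\to0$, solves (2.1). Thus $\rho_\varepsilon(c)\to\rho(c)$, and Lemma 2.1(iii) completes the proof. □

Strict isotonicity, which suffices in Lemma 1.1, does not suffice here.

**Example 2.1** Let $A=(1,1,1)^T$ and $f(u)=\big((2|u_1|+|u_2|)^2+u_3^2\big)^{1/2}$. For $b=(0,\beta,4)^T$ and $0<x<\beta$,

$$f(b-Ax)^2=(x+\beta)^2+(4-x)^2.$$

The unique minimizer is $x=1$ for $\beta=2$, and $x=\frac12$ for $\beta=3$. The change is $-\frac12$, whereas $\mathcal C(A,e_2)=[0,1]$.

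We turn to the converse of Theorem 2.2. An index set $Z$ is **separable** for $f$ if the validity of

$$f(a,w)<f(\tilde a,w),\qquad a,\tilde a\in\mathbb R_+^Z,\quad w\in\mathbb R_+^{Z^c},$$

does not depend on $w$. Two sets **overlap** if they meet and neither contains the other. We need the following special cases of two theorems of utility theory.

**Lemma 2.2** Let $f$ be strictly isotone.

(i) (Gorman [8]; see also [16].) If two separable sets overlap, then their union, intersection, two differences and symmetric difference are separable.

(ii) (Debreu [5].) Suppose the indices are partitioned into at least three blocks $S$, and every union of blocks is separable. Then $f(u)=\Phi\big(\sum_S\varphi_S(u_S)\big)$ on $\mathbb R^m_+$, with $\Phi$ strictly increasing and the $\varphi_S$ continuous. The sum is unique up to an increasing affine transformation. □

The next three lemmas derive separability from stability.

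**Lemma 2.3** Let $g$ be a loss and $U$ a subspace. For almost every pair $(D,c)$, with $D$ diagonal, $g(c+Dv)$ has a unique minimizer $v\in U$.

*Proof.* For nonsingular $D$ the minimizers are locally bounded as $(D,c)$ varies. Hence the minimum value $\mu(D,c)$ is locally Lipschitz, and so differentiable almost everywhere.

Let $v$ be a minimizer at a point of differentiability. The convex function $(D,c)\mapsto g(c+Dv)$ majorizes $\mu$ and agrees with it at this point. So $\nabla\mu$ is one of its subgradients. Thus for some $\gamma\in\partial g(c+Dv)$,

$$\partial\mu/\partial c_i=\gamma_i,\qquad \partial\mu/\partial D_{ii}=\gamma_iv_i .$$

If $\partial\mu/\partial c_i\neq0$, these equations determine $v_i$. Otherwise (0.1) gives $c_i+D_{ii}v_i=0$, which also determines $v_i$. □

**Lemma 2.4** Let $U$ be a subspace without free indices. Let $g,h$ be losses that have a common minimizer on $c+DU$ for every $c$ and every nonsingular diagonal $D$. Let $u>0$ and $\gamma\in\partial g(u)$, and let $Z$ be a circuit of $U$. Then there is $\eta\in\partial h(u)$ such that $\eta_Z$ is a positive multiple of $\gamma_Z$.

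*Proof.* By (0.1), all subgradients at $u$ are positive. Take $y\in U^\perp$ without zero entries, and put $D:=\operatorname{diag}(y/\gamma)$. We claim that $v=0$ minimizes $h(u+Dv)$ on $U$.

If not, there is a vector $\lambda$ with $\lambda^Tv>0$ on the compact convex set of minimizers. For small $\tau>0$ put $D_\tau:=\operatorname{diag}((y+\tau\lambda)/\gamma)$. Let $u+D_\tau v_\tau$ be a common minimizer of $g$ and $h$ on $u+D_\tau U$. Then

$$g(u)\ge g(u+D_\tau v_\tau)\ge g(u)+\gamma^TD_\tau v_\tau=g(u)+\tau\lambda^Tv_\tau .$$

The $v_\tau$ stay bounded as $\tau\to0$. A limit point minimizes $h(u+Dv)$ and satisfies $\lambda^Tv\le0$. This contradiction proves the claim.

By the claim, some $\eta\in\partial h(u)$ satisfies $y\circ\eta/\gamma\in U^\perp$. The vectors without zero entries are dense in $U^\perp$, and $\partial h(u)$ is compact. So such an $\eta$ exists for every $y\in U^\perp$. Choose $y$ with support $Z$. By minimality of $Z$, the vector $y\circ\eta/\gamma$ is a multiple of $y$. □

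**Lemma 2.5** If $V$ has no free indices and the loss $f$ is $V$-stable, then every circuit of $V$ is separable.

*Proof.* Let $Z$ be a circuit, which we may assume is not the whole index set. Let $T$ be a class disjoint from $Z$. Write $u=(u',u_T)$, where the prime denotes the coordinates outside $T$. Fix $k\in T$ and a vector $y\in V^\perp$ without zero entries, with $y_k=1$.

Put $U:=\{v':v\in V\}$, so that $U^\perp=\{z:(z,0)\in V^\perp\}$. By §0.5, $U$ has no free indices, and $Z$ is a circuit of $U$. The space $V^\perp$ is spanned by $y$ and $U^\perp\times\{0\}$. Hence

$$V=\{(v,w):v\in U,\ y_T^Tw=-y'^Tv\}. \tag{2.3}$$

*Step 1: changing $c_k$ moves the solution within a pointed cone.* Let $d$ be a basic point of $e_k+V$, and put $\theta:=y_T^Td_T$. If $\theta=0$, then $y'^Td'=y^Td=1$. If $\theta\ne0$, then $(0,d_T/\theta)\in e_k+V$ by (2.3). Since $d$ is basic, it equals this point, and so $d'=0$.

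The cone $K$ generated by the finitely many vectors $d'$ is therefore closed, and $K\cap(-K)=\{0\}$. It does not depend on the scaling. Every selection satisfying (2.2) has

$$\rho(c+\tau e_k)'-\rho(c)'\in K\qquad(\tau\ge0). \tag{2.4}$$

*Step 2: common minimizers.* Fix $u>0$ and $\gamma\in\partial f(u)$, and define

$$H(z,\sigma):=\min_w\{f(z,w):\gamma_T^Tw=\sigma\}.$$

The function $H$ is finite and convex, and it is even in $\sigma$. Each $H(\cdot,\sigma)$ is a loss, and $H(z,\sigma)\ge H(z,0)=f(z,0)$. Put

$$t:=\gamma_T^Tu_T>0,\qquad g:=H(\cdot,t),\qquad h:=f(\cdot,0).$$

The subgradient inequality for $f$ gives $g(z)\ge f(u)+\gamma'^T(z-u')$. Since $g(u')\le f(u)$, it follows that $\gamma'\in\partial g(u')$.

We show that $g,h$ satisfy the hypothesis of Lemma 2.4. Suppose first that $g(c+Dv)$ has a unique minimizer $v^*\in U$. For $\varepsilon>0$ let

$$M:=\operatorname{diag}\big(D,\ \operatorname{diag}(\varepsilon y_T/\gamma_T)\big),$$

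and let $\rho$ be a selection for $M$ that satisfies (2.2). Put $c_\sigma:=(D^{-1}c,0)+(\sigma/\varepsilon)e_k$. By (2.3),

$$M(c_\sigma+V)=\{(c+Dv,w):v\in U,\ \gamma_T^Tw=\sigma-\varepsilon y'^Tv\}.$$

Hence $v_\varepsilon(\sigma):=\rho(c_\sigma)'-D^{-1}c$ minimizes $H(c+Dv,\ \sigma-\varepsilon y'^Tv)$ over $v\in U$.

These vectors are bounded as $\varepsilon\to0$, since $h(c+Dv_\varepsilon(\sigma))\le H(c,\sigma)$. Their limit points minimize $H(c+Dv,\sigma)$. Because $H$ is even in $\sigma$, both $v_\varepsilon(t)$ and $v_\varepsilon(-t)$ tend to $v^*$. Along a subsequence, $v_\varepsilon(0)$ tends to a minimizer $v^0$ of $h(c+Dv)$. By (2.4),

$$v_\varepsilon(t)-v_\varepsilon(0)\in K,\qquad v_\varepsilon(0)-v_\varepsilon(-t)\in K.$$

Thus $v^*-v^0\in K\cap(-K)$, and $v^*=v^0$ is a common minimizer.

By Lemma 2.3 the pairs $(D,c)$ just treated are dense. Minimizers are locally bounded, so passing to a limit gives a common minimizer for every $c$ and every nonsingular diagonal $D$. Lemma 2.4 now provides $\eta\in\partial h(u')$ with $\eta_Z$ a positive multiple of $\gamma_Z$.

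*Step 3: from subgradients to orderings.* Fix positive values of the coordinates outside $Z$. Let $g_1(a)$ be $f$ as a function of $a=u_Z$. Let $g_0(a)$ be the same function with $u_T$ replaced by $0$. By Step 2, $g_1$ and $g_0$ have positively proportional subgradients at every $a>0$.

Suppose $a,\tilde a>0$ and $g_1(a)=g_1(\tilde a)$. Project the segment $[a,\tilde a]$ radially onto this level set of $g_1$. The level set is the unit sphere of a norm, so we obtain a Lipschitz curve $a(s)$ of positive vectors.

At almost every $s$, the curve and both functions $g_i(a(\cdot))$ are differentiable. For any $\xi\in\partial g_i(a(s))$, the function $g_i(a(\cdot))-\xi^Ta(\cdot)$ has a minimum at $s$. Therefore

$$\frac{d}{ds}g_i(a(s))=\xi^T\dot a(s).$$

This derivative vanishes for $i=1$, and hence for $i=0$. As $g_0(a(\cdot))$ is Lipschitz, $g_0(a)=g_0(\tilde a)$.

If instead $g_1(a)<g_1(\tilde a)$, then $g_1(a)=g_1(\lambda\tilde a)$ for some $0<\lambda<1$. So $g_0(a)=g_0(\lambda\tilde a)<g_0(\tilde a)$.

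The ordering of the positive vectors $a$ by $f(a,w)$ is thus independent of $w_T>0$. Since $Z^c$ is a union of classes, it is independent of $w>0$.

Finally, let $f(a,w)<f(\tilde a,w)$ with nonnegative arguments. For a small $\delta>0$ and every $\varepsilon>0$,

$$f(a+\delta\mathbf 1,w+\delta\mathbf 1)<f(\tilde a+\varepsilon\mathbf 1,w+\delta\mathbf 1).$$

Replace $w+\delta\mathbf 1$ by an arbitrary positive vector and pass to limits, keeping $\delta$ fixed. This gives $f(a,\tilde w)<f(a+\delta\mathbf 1,\tilde w)\le f(\tilde a,\tilde w)$ for all $\tilde w\ge0$. □

**Lemma 2.6** Under the hypotheses of Lemma 2.5, every union of classes within one component is separable.

*Proof.* By Lemma 2.2(i), two separable sets that meet have a separable union and intersection. A class is the intersection of the circuits that contain it. A component $E$ is the union of the circuits through any one of its indices. So classes and components are separable. In the rest of the proof we regard the classes in $E$ as points.

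We first show that every set $R\subsetneq E$ with at least two points overlaps a circuit. Some circuit meets both $R$ and $E\setminus R$. If it does not overlap $R$, it contains $R$ properly, and then $R$ contains no circuit. In that case a circuit that contains one point of $R$ and misses another overlaps $R$.

Let $P\subset E$ be a maximal nonempty set all of whose subsets are separable. Suppose $P\ne E$. There is a separable $Q\subset E$ such that $Q\cap P$ is a single point $i$ and $Q\ne\{i\}$. Indeed, if $P$ is one point, take $Q=E$. Otherwise take a circuit $Z$ overlapping $P$, a point $i\in Z\cap P$, and $Q=Z\setminus(P\setminus\{i\})$.

Choose such a $Q$ of least size. If $Q\setminus\{i\}$ had two or more points, it would overlap a circuit $Z$. Whichever of $Q\cap Z$ and $Q\setminus Z$ contains $i$ would then be separable, and would be a smaller choice. Hence $Q=\{i,l\}$ with $l\notin P$.

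For $j\in P\setminus\{i\}$, the pair $\{j,l\}$ is the symmetric difference of $\{i,j\}$ and $\{i,l\}$, so it is separable. Taking unions of pairs through $l$ shows that all subsets of $P\cup\{l\}$ are separable. This contradicts the maximality of $P$. □

**Theorem 2.3** Let $V$ be irreducible. A loss is $V$-stable if and only if it is additive.

*Proof.* Theorem 2.2 gives sufficiency. Let $f$ be $V$-stable. By Lemma 2.6 all index sets are separable, and by §0.5 we have $m\ge3$. Lemma 2.2(ii) gives

$$f(u)=\Phi\Big(\sum_i\varphi_i(u_i)\Big)\qquad(u\ge0),$$

with continuous, strictly increasing $\varphi_i$. It remains to prove that each $\varphi_k$ is convex, and for this we use stability again.

Keep the notation of Lemma 2.5 with $T=\{k\}$. Step 1 there shows that each basic point of $e_k+V$ either equals $e_k$ or has $k$th entry zero. So (2.2) implies

$$\rho(c+\tau e_k)_k-\rho(c)_k\le\tau\qquad(\tau\ge0). \tag{2.5}$$

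Fix $j\ne k$. Convex functions and monotone functions are differentiable almost everywhere. By Fubini's theorem we can therefore choose $u'>0$ such that $\varphi_j$ has a finite derivative $\alpha\ge0$ at $u_j$, and $f$ is differentiable at $(u',t)$ for almost every $t>0$.

The complement of $\{k\}$ is separable, so the functions $f(\cdot,t)$ have the same sublevel set through $u'$. At the points of differentiability it follows that

$$\nabla f(u',t)/\partial_jf(u',t)=(\gamma',q(t)),$$

where $\gamma'>0$ does not depend on $t$, and $q(t)>0$.

*The function $q$ is nondecreasing.* Suppose $t_1<t_2$ and $q(t_1)>\bar q>q(t_2)$. Put $M:=\operatorname{diag}(y/(\gamma',\bar q))$, so that $M_{kk}>0$. Every $v\in MV$ is orthogonal to $(\gamma',\bar q)$, whence

$$(\gamma',q(t_i))^Tv=(q(t_i)-\bar q)\,v_k. \tag{2.6}$$

Some $v\in MV$ has $v_k\ne0$, since $\{k\}$ is not a circuit. So $(u',t_i)$ does not minimize $f$ on $(u',t_i)+MV$. By convexity, (2.6) is negative at $v=v^i$ for every minimizer $(u',t_i)+v^i$. Thus $v^1_k<0<v^2_k$. The $k$th entry of the minimizer then increases by more than $t_2-t_1$, contrary to (2.5).

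*The function $\varphi_k$ is convex.* For $t,s>0$ define $\kappa>0$ by $f(u'+\kappa e_j,t)=f(u',t+s)$. Then

$$\varphi_k(t+s)-\varphi_k(t)=\varphi_j(u_j+\kappa)-\varphi_j(u_j). \tag{2.7}$$

Let $t$ and $t+s$ range over a compact interval in $(0,\infty)$. Convexity of $f$ gives

$$f(u'+\kappa e_j,t)-f(u',t)\ \ge\ \kappa\,\frac{f(u',t)-f(u'-u_je_j,t)}{u_j}.$$

The quotient is bounded below by a positive constant, and $f$ is locally Lipschitz. So $\kappa=O(s)$ uniformly. Since $\varphi_j$ has a finite derivative at $u_j$, equation (2.7) shows that $\varphi_k$ is locally Lipschitz on $(0,\infty)$.

Where $f$ is differentiable, $\kappa/s\to q(t)$ as $s\to0$. By (2.7), the derivative of $\varphi_k$ equals the nondecreasing function $\alpha q$ almost everywhere. Hence $\varphi_k$ is convex on $(0,\infty)$, and by continuity on $[0,\infty)$. □

For norms we can dispense with irreducibility. Basic points and solutions of (2.1) vanish at the free indices. Stability therefore depends only on the restriction of $f$ to the other coordinates.

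**Theorem 2.4** Let $V$ be any subspace. A strictly isotone norm is $V$-stable if and only if it satisfies the following conditions on the vectors $u$ that vanish at the free indices.

(i) $\|u\|$ depends only on the numbers $\|u_E\|$, where $E$ runs over the components.

(ii) For each component $E$ there is an exponent $p=p(E)\in[1,\infty)$ with

$$\|u_E\|^p=\sum_{S\subset E}\|u_S\|^p,$$

where $S$ runs over the classes in $E$.

*Proof.* We may assume that there are no free indices.

*Necessity.* Components are separable by Lemma 2.6, which gives (i). Condition (ii) is trivial if $E$ is one class.

Otherwise $E$ has at least three classes. By Lemmas 2.6 and 2.2(ii), $\|u_E\|$ is a strictly increasing function of a sum $\Psi(u)=\sum_{S\subset E}\varphi_S(u_S)$, where $u\ge0$ and we normalize $\varphi_S(0)=0$. For $\lambda>0$, the sum $\Psi(\lambda u)$ represents the same ordering. Uniqueness gives $\Psi(\lambda u)=\chi(\lambda)\Psi(u)$.

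The function $\chi$ is multiplicative and strictly increasing, so $\chi(\lambda)=\lambda^p$ for some $p>0$. Now $\Psi(u)^{1/p}$ and $\|u_E\|$ are positively homogeneous and have the same level sets. They are therefore proportional, which gives the identity in (ii). The triangle inequality forces $p\ge1$.

*Sufficiency.* We construct a selection whose differences are $V$-minimal. The space $MV$ has the same classes and components as $V$, so we may take $M=I$. By (i) and isotonicity the components can be minimized separately, so we may assume that there is only one.

Take $y\in V^\perp$ without zero entries. Define a linear map $\pi$, with one coordinate for each class, by $(\pi u)_S:=y_S^Tu_S$. On a class $S$, every vector of $V^\perp$ is a multiple of $y_S$. Hence $\ker\pi\subset V$.

Let $z^S$ have least norm among the vectors $z$ supported in $S$ with $y^Tz=1$. Then $y_iz^S_i\ge0$ for all $i$; otherwise changing signs and rescaling would reduce the norm. By (ii),

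$$\|u\|^p\ge\sum_S\|z^S\|^p\,|(\pi u)_S|^p,$$

with equality when $u=\sum_S(\pi u)_Sz^S$.

Let $\hat\rho$ be a selection from Theorem 2.2 for the subspace $\pi V$ and the weighted $\ell_p$-norm on the right. Then $\rho(c):=\sum_S\hat\rho(\pi c)_Sz^S$ is a selection for $V$ and $\|\cdot\|$. Its differences have the form $d=\sum_S\hat d_Sz^S$, where $\hat d$ is $\pi V$-minimal.

Let $v\in V$ conform to $d$. Every nonzero term $y_iv_i$ with $i\in S$ has the sign of $\hat d_S$. So $\pi v$ conforms to $\hat d$, and thus $\pi v=0$. The terms within a class cannot cancel, so $v=0$. □

**Corollary 2.1** If $V$ is irreducible, the $V$-stable strictly isotone norms are exactly the norms $\|Du\|_p$ with $D\in\mathcal D_m$ and $1\le p<\infty$. □

Convexity of $f$ cannot be omitted from Theorem 2.3.

**Example 2.2** Let $m\ge2$, $V\ne\{0\}$, and $f(u)=\sum_i|u_i|+\prod_i|u_i|$. This function is strictly isotone. Since $f(\mathbf 1)>f(me_i)$ for all $i$, it is not an increasing transform of a convex function. We show that it is nevertheless $V$-stable.

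Suppose a minimizer $w$ of $\|Mu\|_1$ on a coset is not basic. Take a nonzero $v\in V$ of minimal support within $\operatorname{supp}w$. Optimality gives $\sum_i(\operatorname{sgn}w_i)M_{ii}v_i=0$, which confines $M$ to finitely many hyperplanes.

For all other $M$, the $\ell_1$-selection of Theorem 2.2 has basic values. Each of these has a zero entry, so it also minimizes $f(Mu)$. By (2.2) these selections vanish at $0$ and have a common Lipschitz constant. The Arzelà–Ascoli theorem then supplies a selection satisfying (2.2) for every $M$.

## 3 A has full row-rank

Now the system is consistent, and (1.1) reduces to

$$\min\{f(Nx):Ax=b\},\qquad N\in\mathcal D_n. \tag{3.1}$$

For $V=\ker A$, the free indices are the zero columns of $A$. The classes are the maximal sets of parallel nonzero columns.

**Theorem 3.1** Let $A$ have full row-rank and let $f$ be a loss. Problem (3.1) has a solution map satisfying (1.3) for every $N$ if and only if $f$ is $\ker A$-stable. This holds for all additive losses, and for no other loss if $\ker A$ is irreducible.

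*Proof.* The feasible set is a coset of $\ker A$. A feasible point is $\ker A$-basic exactly when the columns in its support are independent, that is, when it is a basic solution. Hence $\mathcal C(A,Ac)=\mathcal C(\ker A,c)$.

A selection satisfying (2.2) is constant on cosets, because $0$ is the only basic point of $\ker A$. So the relation $\rho(c)=x(Ac)$ identifies such selections with solution maps satisfying (1.3). Apply Theorems 2.2 and 2.3. □

## 4 The general case

Let $A$ have any rank $r>0$. Let $\mathcal X^{f_1,f_2}$ be the set of all scaled $(f_1,f_2)$-solutions of $Ax=b$, as $M$ and $N$ vary. Put

$$\mathcal B(A,b):=\{x:\ b-Ax\text{ is }R(A)\text{-minimal and }x\text{ is }\ker A\text{-minimal}\}.$$

The following lemma restates the two-stage computation in [14, Theorem 4.1].

**Lemma 4.1** The $R(A)$-basic points of $b+R(A)$ are the vectors $b-AG_{IJ}b$. The $\ker A$-basic points of $x+\ker A$ are the vectors $G_{IJ}Ax$. If $b-Ax\in\mathcal C(R(A),b)$ and $x\in\mathcal C(\ker A,x)$, then $x\in\mathcal C(A,b)$.

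*Proof.* A residual is basic exactly when it vanishes on a set $I$ of $r$ independent rows, and $b-AG_{IJ}b$ is the only residual that vanishes on $I$. A point of $x+\ker A$ is basic exactly when it is supported in a set $J$ of $r$ independent columns, and $G_{IJ}Ax$ is the only such point for that $J$.

These descriptions give $G_{\tilde I\tilde J}AG_{IJ}=G_{I\tilde J}$. Under the last hypothesis, $Ax$ is a convex combination of the $AG_{IJ}b$, and $x$ is a convex combination of the $G_{\tilde I\tilde J}Ax$. Substitute the first combination into the second. □

**Theorem 4.1** For all losses $f_1,f_2$,

$$\mathcal X^{\ell_2,\ell_2}\subset\mathcal X^{f_1,f_2}\subset\mathcal B(A,b)=\operatorname{cl}\mathcal X^{\ell_2,\ell_2},\qquad \operatorname{conv}\mathcal B(A,b)=\mathcal C(A,b).$$

The first inclusion is an equality if $f_1$ and $f_2$ are differentiable off the origin.

*Proof.* A vector $x$ lies in $\mathcal X^{f_1,f_2}$ exactly when $b-Ax\in\mathcal X^{f_1}(R(A))$ and $x\in\mathcal X^{f_2}(\ker A)$. Theorem 2.1 and Lemma 2.1(i) therefore give the two inclusions and the case of equality. By Lemmas 2.1(iii) and 4.1, $\mathcal B(A,b)$ is closed, contains the basic solutions, and lies in $\mathcal C(A,b)$.

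It remains to approximate a point $x\in\mathcal B(A,b)$. By Theorem 2.1, $x=\lim_kP_kx$, where each $P_k$ is the linear selection for $\ker A$ and a scaled Euclidean norm. The same theorem gives points of $\mathcal S(R(A))\cap(b+R(A))$ that tend to $b-Ax$. We can write them as $b-Ax_j$ with $x_j\to x$. Then $P_kx_j\in\mathcal X^{\ell_2,\ell_2}$. Let $j\to\infty$, and then $k\to\infty$. □

**Theorem 4.2** Let $f_1,f_2$ be losses.

(i) Suppose both are additive, and fix $M,N$. Then there is a solution map with

$$x(b)-x(\tilde b)\in\mathcal B(A,b-\tilde b)\subset\mathcal C(A,b-\tilde b)\qquad\text{for all }b,\tilde b.$$

Given $b_0$ and any solution $x_0$ of (1.1) for $b_0$, the map can be chosen with $x(b_0)=x_0$.

(ii) Suppose $(f_1,f_2)$ has the difference property for $A$. If $R(A)$ is irreducible, then $f_1$ is additive. If $\ker A$ is irreducible, then $f_2$ is additive.

(iii) Suppose $f_1,f_2$ are norms. The pair has the difference property for $A$ if and only if $f_1$ satisfies the conditions of Theorem 2.4 for $R(A)$ and $f_2$ satisfies them for $\ker A$.

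*Proof.* Let $\rho_1$ be a selection for $f_1,R(A),M$, and let $\rho_2$ be a selection for $f_2,\ker A,N$. For each $b$ choose $z(b)$ with $Az(b)=b-\rho_1(b)$. Then $x(b):=\rho_2(z(b))$ is a solution map. The difference $d:=x(b)-x(\tilde b)$ satisfies

$$(b-\tilde b)-Ad=\rho_1(b)-\rho_1(\tilde b),\qquad d=\rho_2(z(b))-\rho_2(z(\tilde b)). \tag{4.1}$$

For (i), use the selections of Theorem 2.2, with $a=b_0-Ax_0$ and $a=x_0$ respectively. Then $x(b_0)=x_0$, and (4.1) gives $d\in\mathcal B(A,b-\tilde b)$.

For (ii) and (iii), by Theorems 2.3 and 2.4 it suffices to prove that the difference property holds exactly when $f_1$ is $R(A)$-stable and $f_2$ is $\ker A$-stable.

If $\rho_1$ and $\rho_2$ satisfy (2.2), then (4.1) and Lemma 4.1 give (1.3). Conversely, let a solution map satisfy (1.3), and put

$$\rho_1(b):=b-Ax(b),\qquad\rho_2(c):=x(Ac).$$

These are selections; for $\rho_2$ we use that a consistent system has optimal residual zero. The descriptions of the basic points in Lemma 4.1 show that both satisfy (2.2). □

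**Corollary 4.1** Let $f_1=\|\cdot\|_{p_1}$ and $f_2=\|\cdot\|_{p_2}$, with $1\le p_1,p_2\le\infty$. For all $M,N$, some solution map satisfies (1.3). For arbitrary norms on $\mathbb R^m$ and $\mathbb R^n$, and the induced matrix norm, this map satisfies

$$\|x(b)-x(\tilde b)\|\le\max_{I,J}\|G_{IJ}\|\;\|b-\tilde b\|. \tag{4.2}$$

If $1<p_1,p_2<\infty$, then $x(b)$ is the unique solution of (1.2). For each such pair of exponents, no smaller constant in (4.2) is valid for all $M,N$.

*Proof.* For finite exponents, Theorem 4.2(i) gives (1.3), and (1.3) implies (4.2). Approximate an infinite exponent by finite ones. The corresponding maps vanish at $0$ and satisfy (4.2), so a subsequence converges locally uniformly. Conditions (1.1) and (1.3) pass to the limit.

For $1<p_1,p_2<\infty$, uniqueness follows from strict convexity. Suppose $L$ is a Lipschitz constant valid for all scalings. Then $\|x\|\le L\|b\|$ on $\mathcal X^{f_1,f_2}$, and hence on its closure. By Theorem 4.1 this closure contains every $G_{IJ}b$. Since $b$ is arbitrary, $L\ge\|G_{IJ}\|$. □

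The last example explains why we use (1.1) rather than (1.2) when the optimal residual is not unique.

**Example 4.1** Let $A=(1,1)^T$, $f_1=\|\cdot\|_1$, $f_2=|\cdot|$, and take identity scalings. The solution of (1.2) is $0$ both for $b=(-1,2)^T$ and for $\tilde b=(-2,1)^T$, whereas $\mathcal C(A,b-\tilde b)=\{1\}$. So using $f_2$ to choose among optimal residuals can violate (1.3). The rule of Theorem 2.2 with $a=0$ gives $x(b)=(b_1+b_2)/2$, which satisfies it.
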